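# Nuisance Directions Reorder Matryoshka Hierarchies: Tight Mismatch Bounds and a Treewidth Criterion in the Linear Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Matryoshka sparse autoencoders (SAEs) arrange concepts in nested prefixes of one dictionary. In an orthonormal linear surrogate of this design, Zhao et al. showed that $q$ nuisance directions can force a total semantic mismatch of $2qL$ over $L$ prefixes. However, their nuisance directions are exactly orthogonal to the semantic subspaces. We determine how far the bound can be raised for arbitrary nuisance directions, when the dictionary minimizes the surrogate loss and the concept variances are distinct.

For every such spectrum in dimension $d\ge 2q$, we find the worst-case mismatch up to absolute constants, and show that one choice of nuisance directions attains this order at all prefixes at once. For a suitable spectrum with exponentially small gaps, one nearly orthogonal nuisance direction reverses the entire hierarchy. Finally, we characterize the possible reorderings. Allowing auxiliary concepts, a pattern of concept movements can be produced to arbitrary accuracy by $q$ nuisance directions if and only if its crossing graph has treewidth less than $q$.

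## 1 Introduction

A Matryoshka SAE [2] trains several prefixes of an ordered dictionary to reconstruct the same activation. Short prefixes are meant to hold general concepts, and longer ones to add detail. The hierarchy is useful to the extent that irrelevant variation in the data leaves it intact.

Zhao et al. [1] study this issue to motivate their cascaded architecture, SAE++. They replace each prefix by an orthogonal projection and measure its squared distance from a target semantic projection. Their shared-prefix theorem charges 2 for each pair consisting of a nuisance direction and a prefix that contains it. With $q$ directions and $L$ prefixes, this lower bound reaches at most $2qL$.

However, an orthogonal nuisance direction can do little more than occupy a slot in the dictionary. A tilted one also couples the concepts to each other. This raises two questions: how large can the mismatch become, and which rearrangements of the concepts can occur?

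We answer both in the same surrogate, for concepts with distinct variances. **The main idea** is to examine the spectrum at every scale. A single nuisance direction can act separately at each scale, while $q$ directions can move only about $q$ concepts at any one location and scale. Our contributions are:

- For every spectrum and every $q\le d/2$, we determine the worst-case mismatch up to absolute constants. The formula counts how often the spectrum alternates around a prefix boundary as the scale grows. One explicit perturbation attains it at all boundaries (Theorem 1).
- We construct a spectrum on which one nearly orthogonal nuisance direction reverses the hierarchy. With all prefix sizes in use, the total mismatch rises from $2(d-1)$ to nearly $2\lfloor d^2/4\rfloor$, the maximum for any dictionary (Theorem 2).
- We characterize by treewidth the movement patterns that can occur among accurately recovered concepts (Theorem 3). In particular, one nuisance direction realizes exactly a Catalan number of permutations (Corollary 5).

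## 2 Related Work

**Nested Representations.** Matryoshka SAEs [2] build on Matryoshka representation learning [3]. Linear nested objectives are known to recover ordered principal components [4, 5]. We use this fact to turn the mismatch of [1] into a question about eigenspaces.

**Eigenspace Perturbation.** The Davis–Kahan theorem [6] and its relative versions [7] compare the size of a perturbation with an eigenvalue gap. We restrict the rank and allow any size.

It is classical that a rank-one perturbation can move a spectral projection by an unbounded amount in Frobenius norm. This appears in Anderson's orthogonality catastrophe [8] and in Kreĭn's example, which is discussed in [9]. Gebert [10] gives an exact formula for the overlap determinant under a given rank-one perturbation. That formula bounds the mismatch from above, but gives no matching lower bound, since one principal angle can dominate the determinant. Rational approximation gives upper bounds logarithmic in the inverse gap [11, 12].

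Our upper bound adapts the displacement-rank method of [11] to the individual spectrum. To our knowledge, the resulting formula, its matching lower bound for every spectrum, and its simultaneous attainment at all prefixes are new.

Woodruff and Zhou [13] state that a rank-one update moves the optimal projector by at most 8 in squared Frobenius norm. Corollary 4 shows that no constant bound holds, already for the spectrum $\lambda_i=1/i$.

**Interlacing and Chord Diagrams.** Our constructions use Löwner's formula for a rank-one update with prescribed eigenvalues (see [14]) and a moment identity from Kerov's theory of interlacing sequences [15]. The spectrum in Theorem 2 resembles Wilson's logarithmic discretization [16]. Theorem 3 uses Kloks's description of the treewidth of circle graphs [17], and a nested-interval argument of the kind used for badly approximable numbers [18]. We know of no earlier treewidth criterion for the reordering of eigenvectors.

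## 3 Methodology

### 3.1 Preliminary: The Linear Matryoshka Surrogate

Fix prefix sizes $1\le m_1<\dots<m_L<d$. For an ordered orthonormal dictionary, let $U_t$ be the span of its first $m_t$ directions. Let $\mathcal M_t$ be the target semantic subspace at level $t$. The surrogate loss and total mismatch of [1] are

$$
\sum_{t=1}^L\mathbb E\|x-P_{U_t}x\|^2
\qquad\text{and}\qquad
\mathcal E^{\rm tot}=\sum_{t=1}^L\|P_{U_t}-P_{\mathcal M_t}\|_F^2 .
$$

### 3.2 From Orthogonal to Arbitrary Nuisance Directions

**Data.** The activation $x\in\mathbb R^d$ is centered and has covariance

$$
B=A+N,\qquad A=\sum_{i=1}^d\lambda_i s_is_i^\top,\qquad \lambda_1>\dots>\lambda_d\ge0 .
$$

The orthonormal vectors $s_i$ are the *concepts*, and $\mathcal M_t=\operatorname{span}(s_1,\dots,s_{m_t})$. The matrix $N$ is positive semidefinite of rank at most $q$, where $q\ge1$. It is the covariance contributed by $q$ nuisance directions.

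**Optimal Dictionary.** Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $B$, with eigenvalues $\mu_1\ge\dots\ge\mu_d$. This basis minimizes every term of the loss, and the prefix spaces of every minimizer come from such a basis. Our upper bounds hold for any choice of basis. In our constructions the $\mu_j$ are distinct, so the optimal prefix spaces are unique.

Put $O_{ij}=\langle s_i,u_j\rangle$. The mismatch of the prefix of size $m$ is

$$
E(m)=2\sum_{i\le m<j}O_{ij}^2\le 2\min\{m,d-m\},
\tag{1}
$$

and $\mathcal E^{\rm tot}=\sum_tE(m_t)$. We use two standard facts:

$$
\lambda_j\le\mu_j\le\lambda_{j-q},
\qquad
\operatorname{rank}\big[(\mu_j-\lambda_i)O_{ij}\big]_{i,j}\le q .
\tag{2}
$$

The first is Weyl's inequality, with $\lambda_i=\infty$ for $i\le0$. The second holds because the entries equal $s_i^\top Nu_j$.

**The Orthogonal Case.** If the range of $N$ is orthogonal to $\mathcal M_L$, then $s_1,\dots,s_{m_L}$ remain eigenvectors. By (2), the first $m_t-q$ of them lie in $U_t$. Hence $\mathcal E^{\rm tot}\le2qL$, and any larger mismatch requires a tilt.

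### 3.3 Discussion and Insight: Zigzags and Chords

**Zigzags Count the Usable Scales.** Let $\Lambda\subset\mathbb R$ be finite and nonempty, and let $c\notin\Lambda$. A *zigzag around $c$* is a sequence $x_1,\dots,x_z\in\Lambda$ whose terms lie on alternating sides of $c$ and satisfy

$$
|x_{s+1}-c|\ge2|x_s-c| .
$$

Write $z(\Lambda,c)\ge1$ for the greatest length of a zigzag. For $q$ nuisance directions we keep every $q$-th eigenvalue and define

$$
Z_q(m)=z\big(\{\lambda_q,\lambda_{2q},\dots\},\,c_m\big),
\qquad c_m=\tfrac12(\lambda_m+\lambda_{m+1}).
$$

**Chords Record the Movements.** Let $\varepsilon<1/2$. Concept $i$ is *$\varepsilon$-recovered* if $O_{i,p(i)}^2\ge1-\varepsilon^2$ for some position $p(i)$. The map $p$ is well defined and injective on the recovered concepts.

The *chord* of such a concept is the interval directed from its *clean endpoint* $\lambda_i$ to its *learned endpoint* $\mu_{p(i)}$. Two chords $[l,r]$ and $[l',r']$ *cross* if $l<l'<r<r'$ or $l'<l<r'<r$. The *crossing graph* has one vertex per chord and one edge per crossing.

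## 4 Theoretical Analysis

We first determine the size of the mismatch and then the possible reorderings. **Appendix B contains the proofs.**

### 4.1 How Large the Mismatch Can Be

**Theorem 1 (Worst-Case Mismatch for Every Spectrum).** *Fix $A$ as in Section 3.2 and $1\le q\le d/2$. Put*

$$
\Phi(m)=\min\{q,m,d-m\}\cdot Z_q(m).
$$

*(a) For every $N\succeq0$ of rank at most $q$ and every $1\le m<d$, we have $E(m)\le26\,\Phi(m)$.*

*(b) There is an $N^\star\succeq0$ of rank $q$, with $\|N^\star\|\le\frac32(\lambda_1-\lambda_d)$, such that $E(m)\ge10^{-6}\,\Phi(m)$ for all $1\le m<d$ simultaneously.*

*Consequently, for every choice of prefix sizes, $\sup_N\mathcal E^{\rm tot}=\Theta\big(\sum_t\Phi(m_t)\big)$ with absolute constants.*

When $q\le m_t\le d-q$ for all $t$, the bound $2qL$ can therefore be raised by a factor of the order of the average zigzag length, and no further. The matrix $N^\star$ splits the concepts into residue classes modulo $q$. In each class, it moves every eigenvalue except the largest halfway to the next one above it.

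**Theorem 2 (One Nuisance Direction Reverses the Hierarchy).** *Let $d\ge2$ and $0<\tau<1/8$. Suppose that the eigenvalues of $A$ are $1-(-\tau)^k$ for $k=0,\dots,d-1$. There is a nonzero vector $v$ such that, for $N=vv^\top$,*

$$
\langle v,s_d\rangle^2\ge(1-2\tau)\|v\|^2
\qquad\text{and}\qquad
\langle s_i,u_{d+1-i}\rangle^2\ge1-8\tau\quad\text{for all }i .
$$

*In particular, $E(m)\ge2(1-8\tau)\min\{m,d-m\}$ for every $m$.*

Here $s_d$ has zero clean variance and is orthogonal to every $\mathcal M_t$. So the nuisance direction is nearly orthogonal to all the targets, and it nearly coincides with the first dictionary direction. Under exact orthogonality the mismatch would be 2 per prefix. With the tilt, it is within a factor $1-8\tau$ of the ceiling (1), uniformly in $d$.

### 4.2 Which Reorderings Can Occur

**Theorem 3 (Treewidth Criterion).**

*(a) Let $\varepsilon\le q^{-5/2}/32$. In any instance of Section 3.2, the crossing graph of the $\varepsilon$-recovered concepts has treewidth at most $q-1$.*

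*(b) Conversely, take $n$ directed chords with $2n$ distinct endpoints whose crossing graph has treewidth at most $q-1$. For every $\varepsilon\in(0,1/2)$, there is an instance with $d\le2n$ and $\operatorname{rank}N\le q$ that has $n$ $\varepsilon$-recovered concepts whose clean and learned endpoints occur in the prescribed order.*

The least number of nuisance directions that produces a movement pattern to arbitrary accuracy is thus exactly its treewidth plus one. One direction allows no crossings, and two allow exactly the patterns whose crossing graph is a forest. The tolerance in (a) does not depend on the dimension or the spectrum.

## 5 Examples

**Corollary 4 (Common Spectra).** *Let $q\le m_t\le d/2$ for all $t$.*

1. *If $\lambda_i=\theta^i$ with $0<\theta<1$, then $\sup_N\mathcal E^{\rm tot}=\Theta_\theta(qL)$.*
2. *If $\lambda_i=i^{-\gamma}$ with $\gamma>0$, then $\sup_N\mathcal E^{\rm tot}=\Theta_\gamma\big(q\sum_t\log(2m_t/q)\big)$.*
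3. *For every spectrum, $E(m)\le26q(2+\log_2\kappa_m)$, where $\kappa_m=(\lambda_1-\lambda_d)/(\lambda_m-\lambda_{m+1})$.*

Call a permutation $p$ of $\{1,\dots,d\}$ *$q$-realizable* if, for every $\varepsilon>0$, some instance in dimension $d$ with distinct $\mu_j$ satisfies $O_{i,p(i)}^2\ge1-\varepsilon^2$ for all $i$.

**Corollary 5 (Whole Permutations).**

1. *Exactly $\frac1{d+1}\binom{2d}{d}$ permutations are $1$-realizable. They are those for which joining $\lambda_i$ to $\mu_{p(i)}$ gives a noncrossing matching in the order $\lambda_d<\mu_d<\dots<\lambda_1<\mu_1$.*
2. *For even $d$, the cyclic shift by $d/2$ is $q$-realizable only if $q\ge d/4$.*

Reversing a hierarchy thus takes one nuisance direction, while exchanging its two halves takes at least $d/4$.

## 6 Conclusion

In the linear Matryoshka surrogate, zigzags in the spectrum determine the worst-case semantic mismatch up to constants. The rate $qL$ of [1] is the correct order for geometric decay. It can be raised by a logarithm for power laws, and nearly to the absolute maximum for suitable spectra. The movements of accurately recovered concepts are governed by treewidth. Whether trained nonlinear SAEs behave similarly remains open; see Appendix A.

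## Appendix A: Limitations

**Scope of the model.** The results concern exact minimizers of the orthonormal linear surrogate under worst-case nuisance directions. They make no claim about nonlinear training or about SAE++ itself.

**Constants and gaps.** The constants in Theorem 1 are far apart and have not been optimized. Theorem 2 uses exponentially small gaps. Corollary 4(3) shows that these are necessary for one direction to give a prefix a mismatch of order $d$.

**Auxiliary concepts.** Theorem 3(b) may add up to $n$ concepts to the prescribed ones. Without such additions, we characterize whole permutations only for $q=1$.

## Appendix B: Theoretical Analysis

### B.1 Auxiliary Lemmas

Let $G$ be a finite union of disjoint closed intervals $[l_k,r_k]$ with $l_k<r_k$, and let $|G|$ be its total length. Define $F_G$ and the weights $w_G,w'_G$ by

$$
F_G(x)=\prod_k\frac{r_k-x}{l_k-x}=1+\sum_k\frac{w_G(l_k)}{l_k-x},
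\qquad
\frac1{F_G(x)}=1-\sum_k\frac{w'_G(r_k)}{r_k-x}.
$$

For $x\notin G$ we have $F_G(x)=\exp\int_G\frac{dt}{t-x}$.

Pair the left endpoints with the right endpoints in any way, as $(\alpha_i,\beta_i)$. Taking residues gives

$$
w_G(\alpha_i)=(\beta_i-\alpha_i)\prod_{j\ne i}\frac{\beta_j-\alpha_i}{\alpha_j-\alpha_i},
\qquad
w'_G(\beta_i)=(\beta_i-\alpha_i)\prod_{j\ne i}\frac{\alpha_j-\beta_i}{\beta_j-\beta_i}.
\tag{3}
$$

The pairing $(l_k,r_k)$ shows that all the weights are positive.

**Lemma B.1 (Prescribed rank-one update; cf. [14]).** *Put $v_k=\sqrt{w_G(l_k)}$. Then $\operatorname{diag}(l_k)+vv^\top$ has eigenvalues $r_k$, and $\|v\|^2=|G|$. The squared overlap between the old unit eigenvector for $l$ and the new unit eigenvector for $r$ is*

$$
\frac{w_G(l)\,w'_G(r)}{(l-r)^2}.
\tag{4}
$$

*For any pairing, the squared overlap of the pair $(\alpha_i,\beta_i)$ equals*

$$
\prod_{j\ne i}\frac{\alpha_i-\beta_j}{\alpha_i-\alpha_j}\cdot\frac{\beta_i-\alpha_j}{\beta_i-\beta_j}.
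\tag{5}
$$

*Proof.* The characteristic polynomial is $F_G(x)\prod_k(l_k-x)=\prod_k(r_k-x)$. Comparing traces gives $\|v\|^2=|G|$. An eigenvector for $r$ is $(v_k/(l_k-r))_k$, and its squared norm is $F_G'(r)=1/w'_G(r)$. This proves (4). Substituting (3) gives (5). ∎

When we intersect $G$ with an interval or remove an interval from it, we take closures and discard isolated points.

**Lemma B.2 (Moments and restriction; cf. [15]).**

*(i) If $G\subseteq[a,b]$, then*

$$
\sum_l w_G(l)(l-a)=\int_G\big|[a,t]\setminus G\big|\,dt,
\qquad
\sum_r w'_G(r)(b-r)=\int_G\big|[t,b]\setminus G\big|\,dt .
$$

*(ii) For left and right endpoints $l,r$ in the interior of an interval $K$,*

$$
w_G(l)=w_{G\cap K}(l)\,F_{G\setminus K}(l),
\qquad
w'_G(r)=w'_{G\cap K}(r)/F_{G\setminus K}(r).
$$

*If also $r<l$, then $w_G(l)w'_G(r)\ge w_{G\cap K}(l)w'_{G\cap K}(r)$.*

*Proof.* (i) Expand the exponential and partial-fraction forms of $F_G$ at infinity. The coefficients of $x^{-1}$ and $x^{-2}$ give

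$$
\sum_l w_G(l)=|G|,\qquad \sum_l w_G(l)\,l=\int_Gt\,dt-\tfrac12|G|^2 .
$$

Since $\frac12|G|^2=\int_G|G\cap[a,t]|\,dt$, the first identity follows. The reflection $x\mapsto-x$ exchanges $w$ and $w'$, which gives the second.

(ii) Take residues in $F_G=F_{G\cap K}F_{G\setminus K}$ and in its reciprocal. The exponential form shows that $F_{G\setminus K}$ is positive and nondecreasing in the interior of $K$. This gives the inequality. ∎

### B.2 Upper Bound: Proof of Theorem 1(a)

By (1) and $Z_q(m)\ge1$, it suffices to prove $E(m)\le26qZ_q(m)$. Shift all eigenvalues so that $c_m=0$, and put $\Lambda'=\{\lambda_q,\lambda_{2q},\dots\}$. An interval that avoids $\Lambda'$ contains at most $q-1$ eigenvalues of $A$.

**A greedy zigzag.** Let $x_1\in\Lambda'$ be closest to 0. Given $x_s$, let $x_{s+1}\in\Lambda'$ be closest to 0 among the points of opposite sign with modulus at least $2|x_s|$. The process stops at some $x_\ell$ with $\ell\le Z_q(m)$.

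Put $a_s=|x_s|$ for $s\le\ell$, and fix $a_{\ell+1}>2\max_i|\lambda_i|$. Set $b_s=a_{s+1}$ if $x_s>0$, and $b_s=2a_s$ if $x_s<0$. In both cases $b_s\ge2a_s$.

**Deleting rows and columns.** Start from the block $(O_{ij})_{i\le m<j}$.

- Delete the rows with $\lambda_i\notin\bigcup_s[a_s,b_s]$. Such an eigenvalue lies in $(0,a_1)$, or in $(2a_s,a_{s+1})$ for some $s$ with $x_s<0$. These intervals avoid $\Lambda'$, so at most $(\ell+1)q$ rows are deleted.
- Delete the columns with $\mu_j\ge0$. By (2), there are at most $q$.
- Delete the columns with $\mu_j\in[-b_s,-2a_s]$ for some $s$. The interior of each such interval avoids $\Lambda'$, so the interval contains at most $q+1$ eigenvalues of $A$. By (2), it contains at most $2q+1\le3q$ eigenvalues of $B$.

At most $6\ell q$ rows and columns are deleted, each of squared norm at most 1. Call the remaining matrix $X$.

**A separating rational function.** Define

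$$
\phi_s(x)=1-\frac{x}{x+2a_s}\cdot\frac{b_s}{x+b_s},
\qquad
\phi=\prod_{s=1}^\ell\phi_s .
$$

We have $0<\phi_s<1$ on $(0,\infty)$, and $\phi_s\le1-\frac13\cdot\frac12=\frac56$ on $[a_s,b_s]$. At negative points outside $[-b_s,-2a_s]$, we have $\phi_s>1$. Hence $0<\phi(\lambda_i)/\phi(\mu_j)\le5/6$ for all remaining $i,j$.

Write $\phi=f/g$, where $g(x)=\prod_s(x+2a_s)(x+b_s)$ and $\deg f=2\ell$. Define

$$
Y_{ij}=X_{ij}\Big(1-\frac{\phi(\lambda_i)}{\phi(\mu_j)}\Big)
=\frac{(\mu_j-\lambda_i)O_{ij}}{g(\lambda_i)f(\mu_j)}\cdot
\frac{f(\mu_j)g(\lambda_i)-f(\lambda_i)g(\mu_j)}{\mu_j-\lambda_i}.
$$

By (2), the first factor defines a matrix of rank at most $q$. The second is a polynomial in $(\lambda_i,\mu_j)$ of degree less than $2\ell$ in $\lambda_i$, so it defines a matrix of rank at most $2\ell$. Their entrywise product therefore satisfies $\operatorname{rank}Y\le2\ell q$.

All singular values of $X$ are at most 1. The Eckart–Young theorem gives

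$$
\|X\|_F^2\le\operatorname{rank}Y+\|X-Y\|_F^2\le2\ell q+\tfrac{25}{36}\|X\|_F^2 .
$$

Thus $\|X\|_F^2\le7\ell q$, and $E(m)\le2(6+7)\ell q\le26qZ_q(m)$. ∎

### B.3 Lower Bound: Proof of Theorem 1(b)

We first treat a single direction. Let $\alpha_1>\dots>\alpha_n$ with $n\ge2$, and take

$$
\beta_1\ge2\alpha_1-\alpha_n,\qquad
\beta_{j+1}=\tfrac12(\alpha_j+\alpha_{j+1}),\qquad
G=\bigcup_j[\alpha_j,\beta_j].
$$

We call the update given by Lemma B.1 the *midpoint update*. In the next two lemmas, $O$ is its overlap matrix.

Between consecutive $\alpha_j$, the set $G$ occupies the left half of the gap. Hence $G$ fills at least half of $[\alpha_j,y]$ for $\alpha_j\le y\le\beta_1$, and at most half of $[y,\alpha_j]$ for $y\le\alpha_j$.

**Lemma B.3 (One change of side).** *Suppose that $\alpha_k>0>\alpha_{k+1}$. Let $\rho$ and $-R$ be among the $\alpha_j$, with $0<\rho\le R$, and suppose that no $\alpha_j$ has modulus in $(\rho,R)$. Then*

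$$
\sum_{i:\ \rho/2<\alpha_i<3\rho/2}\ \sum_{j>k}O_{ij}^2\ge\frac1{54000}.
$$

*Proof.* Put $K=[-R,2R]$, $J=[-R,\alpha_k]$ and $I=[\rho/2,3\rho/2]$. Abbreviate $w_{G\cap K}$ to $w_K$, and likewise for the other weights. Below, $\beta$ ranges over the $\beta_j$ in $J$, all of which have $j>k$. The variable $\alpha$ ranges over the $\alpha_i$ in the interior of $I$.

We have $0<\alpha-\beta\le5R/2$. By (4) and Lemma B.2(ii), the sum in the statement is at least

$$
\frac4{25R^2}\Big(\sum_\alpha w_K(\alpha)\Big)\Big(\sum_\beta w'_K(\beta)\Big).
\tag{6}
$$

*The sum over $\beta$.* By Lemma B.2(ii),

$$
w'_K(\beta)=\frac{w'_J(\beta)}{F_{G\cap[\alpha_k,2R]}(\beta)}
\ge w'_J(\beta)\frac{\alpha_k-\beta}{2R-\beta}
\ge w'_J(\beta)\frac{\alpha_k-\beta}{3R}.
$$

Lemma B.2(i) and the left-half structure of $G$ give

$$
\sum_\beta w'_J(\beta)(\alpha_k-\beta)
\ge\frac12\int_{G\cap J}(\alpha_k-t)\,dt
\ge\frac14\int_J(\alpha_k-t)\,dt\ge\frac{R^2}8 .
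$$

Hence $\sum_\beta w'_K(\beta)\ge R/24$.

*The sum over $\alpha$.* Apply Lemma B.2(i) to $G\cap I$. A possible left endpoint at $\rho/2$ contributes zero, so

$$
\sum_\alpha w_I(\alpha)(\alpha-\rho/2)
\ge\big|G\cap[\rho,3\rho/2]\big|\cdot\big|[\rho/2,\rho]\setminus G\big|
\ge\frac{\rho^2}{16}.
$$

By Lemma B.2(ii), $w_K(\alpha)=w_I(\alpha)F_{G_-}(\alpha)F_{G_+}(\alpha)$, where $G_-=G\cap[-R,\rho/2]$ and $G_+=G\cap[3\rho/2,2R]$.

We claim that $G_-\subseteq[-R,-R/3]\cup[-\rho,\rho/2]$. This is immediate if $R\le3\rho$. Otherwise, the next eigenvalue above $-R$ lies in $[-\rho,\rho]$, so the right half of that gap contains $(-R/3,-\rho)$. The claim and the exponential form of $F$ give

$$
F_{G_-}(\alpha)\ge\frac{\alpha+R/3}{\alpha+R}\cdot\frac{\alpha-\rho/2}{\alpha+\rho}
\ge\frac{2(\alpha-\rho/2)}{15\rho}.
$$

Next, $F_{G_+}(\alpha)\ge R/(3\rho)$. If $R\le3\rho$, this follows from $F_{G_+}(\alpha)\ge1$. Otherwise, either the next eigenvalue above $\rho$ is at least $R$, or $\rho=\alpha_1$ and $\beta_1\ge R$. In both cases $G_+\supseteq[3\rho/2,R/2]$, so

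$$
F_{G_+}(\alpha)\ge\frac{R/2-\alpha}{3\rho/2-\alpha}\ge\frac R{3\rho}.
$$

Therefore

$$
\sum_\alpha w_K(\alpha)\ge\frac{\rho^2}{16}\cdot\frac2{15\rho}\cdot\frac R{3\rho}=\frac R{360}.
$$

Substituting both estimates into (6) proves the lemma. ∎

**Lemma B.4 (Summing over scales).** *Let $\alpha_{k+1}<c<\alpha_k$ and $z=z(\{\alpha_j\},c)$. Then $\sum_{i\le k<j}O_{ij}^2\ge z/324000$.*

*Proof.* The overlaps are unchanged by a common shift of all eigenvalues. First put the origin at the midpoint of $(\alpha_{k+1},\alpha_k)$. Lemma B.3 applies with $\rho=R=\alpha_k$, so the sum is at least $1/54000$.

Now put the origin at $c$, and take a zigzag $x_1,\dots,x_z$. At least $\lfloor(z-1)/2\rfloor$ indices $s$ satisfy $x_s>0>x_{s+1}$. For each of them, let $-R_s$ be the negative eigenvalue of least modulus subject to $R_s\ge x_s$. Let $\rho_s$ be the largest positive eigenvalue that is at most $R_s$. Then

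$$
x_s\le\rho_s\le R_s\le|x_{s+1}|,
$$

and Lemma B.3 applies to $(\rho_s,R_s)$.

Successive values of $\rho_s$ grow by a factor of at least 2. So each point lies in at most two of the intervals $(\rho_s/2,3\rho_s/2)$. The sum is therefore at least

$$
\frac1{54000}\max\Big\{1,\frac12\Big\lfloor\frac{z-1}2\Big\rfloor\Big\}\ge\frac1{54000}\cdot\frac z6 . \qquad∎
$$

**Proof of Theorem 1(b).** Split the concepts by index modulo $q$. Each class has at least two members. Apply a midpoint update to each class, with new eigenvalues

$$
\mu_i=\lambda_i+\lambda_1-\lambda_d\quad(i\le q),
\qquad
\mu_{i+q}=\tfrac12(\lambda_i+\lambda_{i+q})\quad(i\le d-q).
$$

Let $N^\star$ be the direct sum of these $q$ updates. Each has norm $|G|\le\frac32(\lambda_1-\lambda_d)$.

The displayed sequence $\mu_1,\dots,\mu_d$ is strictly decreasing. Thus the clean and learned prefixes of size $m$ contain the same number of directions from each class, and $E(m)$ is the sum of the mismatches within the classes. Since $q\le d/2$, exactly $\min\{q,m,d-m\}$ classes have clean eigenvalues on both sides of $c_m$.

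Let $x_1,\dots,x_Z$ be a zigzag attaining $Z=Z_q(m)$. Every class has an eigenvalue $y_k$ in the closed interval between $x_{3k-2}$ and $x_{3k}$, because the indices of these two points differ by at least $q$. The $y_k$ again form a zigzag around $c_m$. So every class has a zigzag of length at least $\max\{1,\lfloor Z/3\rfloor\}\ge Z/5$.

Lemma B.4 now gives

$$
E(m)\ge2\min\{q,m,d-m\}\cdot\frac{Z}{5\cdot324000}\ge10^{-6}\,\Phi(m). \qquad∎
$$

### B.4 Reversal: Proof of Theorem 2

For $0\le k<d$, put $\alpha_k=1-(-\tau)^k$ and $\beta_k=1+(-\tau)^k$. In increasing order these numbers alternate between the two families, beginning with $\alpha_0=0$. Let $v$ be the vector given by Lemma B.1. Since $\beta_k=2-\alpha_k$, the pairing $(\alpha_k,\beta_k)$ reverses the order.

Put

$$
f_k=\frac{1+(-\tau)^k}{1-(-\tau)^k}\qquad(k\ge1).
$$

The numbers $\log f_k$ alternate in sign, start negative, and decrease in modulus. Hence every product $f_1\cdots f_n$ is at least $f_1\ge1-2\tau$.

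By (5), the squared overlap of the pair $(\alpha_i,\beta_i)$ is

$$
\prod_{j\ne i}f_{|i-j|}^2=(f_1\cdots f_i)^2(f_1\cdots f_{d-1-i})^2\ge(1-2\tau)^4\ge1-8\tau .
$$

The concept $s_d$ has eigenvalue $\alpha_0$. By (3),

$$
\langle v,s_d\rangle^2=2f_1\cdots f_{d-1}\ge2(1-2\tau),
$$

while $\|v\|^2=2\sum_k(-\tau)^k\le2$. Finally, exactly $\min\{m,d-m\}$ of the pairs $(i,d+1-i)$ occur in the sum (1). ∎

### B.5 Necessity: Proof of Theorem 3(a)

Put $b=4q$ and $\eta=b^{-2}$, so that $\varepsilon\le\eta/(2\sqrt q)$. Chords of length zero are isolated vertices and can be given bags of their own, so we discard them.

**Lemma B.5 (Few chords at each location and scale).** *For every closed interval $I$ of positive length, at most $q$ chords have an endpoint in $I$ and length at least $\eta|I|$.*

*Proof.* An affine change of all eigenvalues preserves the rank bound in (2), so assume $I=[-1,1]$. Let

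$$
\chi(x,y)=\frac{y-x}{\sqrt{1+x^2}\sqrt{1+y^2}} .
$$

Then $|\chi|\le1$ everywhere. For a chord with an endpoint in $I$ and length $h\ge2\eta$,

$$
|\chi|\ge\frac h{\sqrt2(\sqrt2+h)}\ge\frac{\eta}{1+\sqrt2\,\eta}\ge0.9\,\eta .
$$

Suppose that $q+1$ concepts have such chords. Indexing by these concepts, form the square matrix

$$
H_{ij}=\chi(\lambda_i,\mu_{p(j)})\,O_{i,p(j)}.
$$

By (2), its rank is at most $q$. Its diagonal entries have modulus at least $0.9\eta\sqrt{1-\varepsilon^2}>\eta/2$. By Cauchy–Schwarz, the moduli of the other entries of a row sum to at most $\sqrt q\,\varepsilon\le\eta/2$. So $H$ is strictly diagonally dominant and has rank $q+1$, a contradiction. ∎

**Lemma B.6 (Avoiding short chords).** *Every closed interval $J$ of positive length contains a subinterval of positive length that meets no chord of length at most $|J|/b$.*

*Proof.* Put $\ell_k=|J|b^{-k}$. We construct nested closed intervals $J_k$ of length $\ell_k$ that avoid all chords with length in $(\ell_{k+1},\ell_1]$. Start with $J_0=J$.

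Consider the chords that meet $J_k$ and have length in $(\ell_{k+2},\ell_{k+1}]$. Each has an endpoint in $J_k$, so Lemma B.5 allows at most $q$ of them. Divide $J_k$ into $b$ equal closed pieces. Each of these chords meets at most three pieces, and $3q<b$. Choose an untouched piece as $J_{k+1}$.

There are finitely many chords, so $J_k$ has the required property for large $k$. ∎

In a rooted tree, the *top* of a path is its vertex nearest the root.

**Proof of Theorem 3(a).** Start with an interval that contains all chords in its interior, and split it recursively. To split $I$, apply Lemma B.6 to its middle third. Choose a cut point in the resulting subinterval that is not an endpoint of a chord. Every chord containing this point has length greater than $|I|/(3b)\ge\eta|I|$. Stop when an interval contains at most one distinct endpoint value. This produces a finite binary tree.

At each internal node $I$, form the bag of chords that have an endpoint in $I$ and lie in neither child of $I$. Such a chord contains the cut point of $I$ or an end of $I$. In the latter case, that end is the cut point of an ancestor. In both cases the chord has length at least $\eta|I|$. By Lemma B.5, each bag has at most $q$ members.

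The bags containing a given chord are exactly the internal nodes on the path between the leaves that contain its endpoints. They form a nonempty connected set.

It remains to show that crossing chords share a bag. Of two crossing chords, take one whose top $I$ is at least as deep as the top of the other. It contains an endpoint of the other chord, and so does $I$. Hence $I$ lies on the path from that endpoint to the other top, and both chords belong to the bag of $I$.

The bags therefore form a tree decomposition of width at most $q-1$. ∎

### B.6 Sufficiency: Proof of Theorem 3(b)

A *layout* of a chord diagram is a rooted ordered tree whose leaves, from left to right, are the endpoints. Each chord determines a path between two leaves.

**Lemma B.7 (Disjoint paths need one direction).** *Given a layout, assign to each leaf the value $\sum_ka_k\tau^k$, where $a_k\in\{0,1,\dots\}$ is the index of the child taken at depth $k$ on the way to that leaf. For small $\tau>0$, these values respect the order of the leaves.*

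*Suppose that a set of chords has vertex-disjoint paths, and that its endpoints alternate from left to right between clean and learned, beginning with a clean one. Then the update of Lemma B.1 for this set gives each of its chords a squared overlap tending to 1 as $\tau\to0$.*

*Proof.* If the routes to two leaves separate at depth $k$, their values differ by $(a_k-a'_k)\tau^k(1+O(\tau))$. This proves the first claim.

Take two chords $i,j$ of the set. The corresponding factor in (5) is symmetric in $i$ and $j$, so assume that the top of $j$ is at least as deep as the top of $i$. Neither endpoint of $i$ lies below the top of $j$, since otherwise the paths would meet there. Hence

$$
\frac{\alpha_i-\beta_j}{\alpha_i-\alpha_j}\to1
\qquad\text{and}\qquad
\frac{\beta_i-\alpha_j}{\beta_i-\beta_j}\to1 .
$$

The product (5) has finitely many factors, so it tends to 1. ∎

We use the following published result.

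**Theorem (Kloks [17]).** *Take $n\ge2$ chords of a circle with distinct endpoints. Put one marker between each two consecutive endpoints. If the crossing graph has treewidth at most $q-1$, then the convex polygon on the markers has a triangulation in which every triangle meets at most $q$ chords.*

**Proof of Theorem 3(b).**

*Layout.* If $n=1$, take a root with two leaves. Otherwise, close the line into a circle and apply Kloks's theorem. Take the dual tree of the triangulation, with one leaf for each side of the polygon, and hence for each endpoint. Root it at a triangle incident with the marker between the last endpoint and the first.

The leaves below any vertex are then consecutive on the line, so the tree is a layout. A chord meets exactly the triangles on its path. Thus each vertex lies on at most $q$ paths.

*Coloring.* Process the chords in order of increasing depth of their tops. Any earlier path that meets the current path passes through the current top. There are at most $q-1$ such paths. Greedy coloring therefore splits the chords into at most $q$ classes of vertex-disjoint paths.

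*Alternation.* Call a chord *upward* if its learned endpoint exceeds its clean endpoint, and *downward* otherwise. Fix a class and insert its chords one at a time, in the same order. Let $\xi(x)$ be the number of inserted upward chords covering $x$ minus the number of inserted downward chords covering $x$. We keep $\xi\in\{0,1\}$ away from the endpoints.

Let $y$ be the top of the next chord. No inserted chord of the class has an endpoint below $y$, so $\xi$ is constant on the span of the leaves below $y$. If the chord is upward and this constant is 0, or downward and the constant is 1, insert it.

Otherwise, create a vertex directly above $y$, whose children are a new leaf, $y$, and another new leaf. Join the two new leaves by an auxiliary chord of the opposite direction, and insert both chords into the class. This keeps $\xi\in\{0,1\}$ and preserves vertex-disjointness within every class. Over all classes, at most $n$ auxiliary chords are added.

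From left to right, $\xi$ rises by one at every clean endpoint of the class and falls by one at every learned endpoint. Since $\xi\in\{0,1\}$, these endpoints alternate, beginning with a clean one.

*Realization.* Assign values to the leaves of the final tree as in Lemma B.7. Give every chord its own coordinate, and let $A$ be the diagonal matrix of clean endpoints. These are distinct and nonnegative.

Let $N$ be the direct sum of the updates for the classes. Then $N\succeq0$, $\operatorname{rank}N\le q$ and $d\le2n$. For small $\tau$, every concept is $\varepsilon$-recovered, and the original endpoints are in the prescribed order. ∎

### B.7 Proofs of the Corollaries

**Proof of Corollary 4.** By Theorem 1, it suffices to estimate $Z_q(m)$. Successive terms of a zigzag on the same side of $c_m$ have distances differing by a factor of at least 4.

(1) Every eigenvalue below $c_m$ is at distance between $\theta^m(1-\theta)/2$ and $\theta^m$ from it. Hence $Z_q(m)=\Theta_\theta(1)$.

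(2) Apart from the nearest one, each sampled eigenvalue below $c_m$ is at distance between $\gamma q(3m)^{-\gamma-1}$ and $m^{-\gamma}$ from it. Hence $Z_q(m)=O_\gamma(\log(2m/q))$.

For the converse, let $1\le k\le m/2$. Both $\lambda_{m+k}$ and $\lambda_{m+1-k}$ are at distance $\Theta_\gamma(km^{-\gamma-1})$ from $c_m$. Fix a large integer $K=K(\gamma)$. Choose sampled eigenvalues on alternating sides, the $s$-th with $qK^s\le k<qK^s+q$, for as long as $qK^s+q\le m/2$. They form a zigzag. Together with $Z_q(m)\ge1$, this gives $Z_q(m)=\Omega_\gamma(\log(2m/q))$.

(3) All distances from $c_m$ lie between $(\lambda_m-\lambda_{m+1})/2$ and $\lambda_1-\lambda_d$. Hence $Z_q(m)\le2+\log_2\kappa_m$. ∎

**Proof of Corollary 5.** (1) Let $p$ be $1$-realizable, and take an instance with $N=vv^\top$ and $\varepsilon<1/32$. Perturb $v$ slightly so that it is orthogonal to no $s_i$. The eigenvectors change continuously because the $\mu_j$ are distinct, and the interlacing becomes strict. By Theorem 3(a), the crossing graph has treewidth 0, so the matching is noncrossing.

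Conversely, take a noncrossing matching. Build a layout with one vertex per chord, whose children are its two endpoints and the vertices of the maximal chords inside it. Add a root above the outermost chords. The paths are vertex-disjoint, so Lemma B.7 realizes the matching.

Every noncrossing perfect matching of $2d$ points joins odd positions to even positions, and so defines a permutation. There are $\frac1{d+1}\binom{2d}d$ such matchings.

(2) We may assume $q<d/2$. For $q<i\le d/2$, (2) gives $\mu_{i+d/2}\le\lambda_{d/2+1}<\lambda_{d/2}$. So all learned endpoints of these concepts lie below all their clean endpoints, and both sequences decrease strictly in $i$. Their chords cross pairwise and form a clique of size $d/2-q$. Theorem 3(a) gives $d/2-q\le q$. ∎
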